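# ON THE THRESHOLD FOR NONEXISTENCE IN SOME SHAPE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a bounded open set $\Omega\subseteq\mathbf R^n$, $n\ge2$, and a sufficiently regular integrand $j$, we consider the problem

$$\min_A\Big\{\int_A j(x,w_A)\,dx\ :\ A\text{ open}\subseteq\Omega,\ |A|\le M,\ -\Delta w_A=1\text{ in }A,\ w_A\in H^1_0(A)\Big\},$$

and we ask how large the price of volume $j(x,0)$ can be when there is no solution. Let $j_1$ and $j_2$ be the maxima, over the possible values of the state, of the positive parts of $j_s$ and $j_{ss}$. We prove that an optimal open set exists if $j(\cdot,0)>a\,w_\Omega j_1+b\,w_\Omega^2j_2$, where $a,b>0$ and $1/a+1/b\le1$. Examples with smooth quadratic integrands show that this range of constants is exact for $n\le4$. For $n\ge5$ and $a>1$, the constant $b=a/(a-1)$ is optimal if and only if $n\le 2a+2$. The examples depend on a sharp lower bound for the volume of the level sets of nonnegative superharmonic functions.

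## 0. Introduction

Let $\Omega\subseteq\mathbf R^n$, $n\ge2$, be bounded and open, and let $0<M\le|\Omega|$. For an open set $A\subseteq\Omega$, let $w_A\in H^1_0(A)$ be the solution of $-\Delta w_A=1$ in $A$, extended by zero. We deal with the problem

$$\min\Big\{J(A)=\int_Aj(x,w_A)\,dx\ :\ A\text{ open}\subseteq\Omega,\ |A|\le M\Big\}.\tag{0.1}$$

We always assume that $j$, $j_s$, $j_{ss}$ are continuous and bounded on $\Omega\times[0,\|w_\Omega\|_\infty]$, and that $j(\cdot,0)$ is nonnegative and locally Lipschitz.

Buttazzo, Dal Maso, Garroni, and Malusa [4] computed the relaxation of (0.1), for much more general data, and showed that an optimal set need not exist. In their problem the cost is integrated over $A$ rather than over $\Omega$. Hence

$$J(A)=\int_\Omega\big(j(x,w_A)-j(x,0)\big)\,dx+\int_Aj(x,0)\,dx,$$

and $j(x,0)$ is the price of a unit of volume at $x$. In Examples 3.11 and 3.12 of [4] this price is nonpositive on the set occupied by the relaxed solution. In the earlier examples of [2] it is zero. Our purpose is to find how far such examples can be pushed in the direction of positive prices.

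The price must be compared with the rest of the cost. We put

$$j_1(x)=\max_{0\le s\le w_\Omega(x)}j_s(x,s)^+,\qquad j_2(x)=\max_{0\le s\le w_\Omega(x)}j_{ss}(x,s)^+,$$

and for $a,b>0$ we consider the condition

$$j(x,0)>a\,w_\Omega(x)\,j_1(x)+b\,w_\Omega(x)^2j_2(x)\qquad\forall x\in\Omega.\tag{0.2}$$

Let $b_n(a)\in[0,+\infty]$ be the infimum of the numbers $b$ such that (0.2) implies the solvability of (0.1) for all $\Omega\subseteq\mathbf R^n$, $M$, and $j$. Let $a^*=a/(a-1)$ if $a>1$, and $a^*=+\infty$ if $0<a\le1$. Our main result (Theorems 2.1, 4.1, and 5.1) is

$$\begin{cases}b_n(a)=a^*,&\text{if }n\le\max\{4,\,2a+2\},\\[4pt] \dfrac{n-2}{n-4}\le b_n(a)<a^*,&\text{if }n>\max\{4,\,2a+2\}.\end{cases}\tag{0.3}$$

We do not determine the exact value in the second case.

The closest existence results without geometric constraints rely on monotonicity or linearity. Buttazzo and Dal Maso [3] obtain optimal quasi open sets for decreasing functionals. Buttazzo and Velichkov [6] obtain them for linear costs with data of arbitrary sign. Buttazzo, Maiale, and Velichkov [5] obtain optimal open sets when the price is a positive constant, $M=|\Omega|$, and $j$ is uniformly decreasing in the state. Condition (0.2) allows $j$ to be strictly convex and not monotone in $s$, like the integrands which produce nonexistence in [2] and [4]. We use no Lagrange multiplier for the price and no regularity of the free boundary: the proof averages the optimality inequality over holes of all sizes.

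For the lower bounds in (0.3) we have to exclude holes of every shape, with no loss in the constants. This is done by proving that

$$|\{U>t\}|\ge t^{-N/(N-2)}\,|\{U\ge1\}|,\qquad 0<t<1,$$

for every nonnegative superharmonic function $U$ on $\mathbf R^N$, $N\ge3$. To our knowledge this inequality is new.

The contents are arranged in the following way:

– Section 1 contains the notation and the relaxed problem;

– in Section 2 we prove the existence theorem;

– Section 3 deals with the inequality for superharmonic functions;

– in Section 4 we construct the examples of nonexistence;

– in Section 5 we lower the constant $a^*$ in high dimensions.

## 1. Preliminaries

We write $B(x,r)$ for an open ball and $B_r$ for $B(0,r)$. For capacity and the related notions (q.e., quasi continuous, quasi open) we follow [4], Section 1. A Sobolev function $u$ is identified with the limit of its means on balls, which is quasi continuous. Its means on spheres have the same limit q.e. Indeed the two means differ by at most $C(r^{2-n}\int_{B(x,r)}|\nabla u|^2)^{1/2}$, which tends to zero q.e. (see [9], Sections 2.4, 4.7, 4.8).

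The class $\mathcal M_0(\Omega)$ consists of the nonnegative Borel measures which vanish on sets of capacity zero and are outer regular with respect to quasi open sets. For $\mu\in\mathcal M_0(\Omega)$ let $H^1_\mu=H^1_0(\Omega)\cap L^2_\mu(\Omega)$. For $g\in H^{-1}(\Omega)$ let $R_\mu g$ be the function $u\in H^1_\mu$ such that

$$\int_\Omega\nabla u\cdot\nabla\varphi\,dx+\int_\Omega u\varphi\,d\mu=\langle g,\varphi\rangle\qquad\forall\varphi\in H^1_\mu.\tag{1.1}$$

The operator $R_\mu$ is symmetric. We denote by $G$ both the Green operator $R_0$ and its kernel. If $g\ge0$, then $0\le R_\mu g\le Gg$. We set $w_\mu=R_\mu1$, $A_\mu=\{w_\mu>0\}$, and

$$\mathcal K=\{w\in H^1_0(\Omega):\ w\ge0,\ -\Delta w\le1\text{ in }\Omega\},\qquad I(w)=\int_{\{w>0\}}j(x,w)\,dx.$$

If $w\in\mathcal K$, then $w\le w_\Omega$ and $w+|x|^2/2n$ is subharmonic. In particular $w$ is defined everywhere in $\Omega$ and is upper semicontinuous.

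**Proposition 1.1.** *The map $\mu\mapsto w_\mu$ is a bijection from $\mathcal M_0(\Omega)$ onto $\mathcal K$, and $w_\mu\,\mu=1+\Delta w_\mu$ on $A_\mu$. Every function of $H^1_\mu$ vanishes q.e. outside $A_\mu$. The problem*

$$\min\{I(w):\ w\in\mathcal K,\ |\{w>0\}|\le M\}\tag{1.2}$$

*has a solution, and its value is the infimum in (0.1).*

*Proof.* For the first two sentences see [8], Section 3. The last one is Theorem 3.1 and Remark 1.12 of [4], since $j(\cdot,0)\ge0$. □

A solution $w$ of (1.2) will be called a *relaxed solution*. It is *classical* if $w=w_A$ for an open set $A$. Thus (0.1) is solvable if and only if some relaxed solution is classical.

**Lemma 1.2.** *Let $\sigma\in H^{-1}(\Omega)$ be nonnegative and let $z=R_\mu\sigma$. Then $-\Delta z\le\sigma$ in $\Omega$ and $(w_\mu-z)^+\in\mathcal K$.*

*Proof.* Let $u=R_\mu g$, where $g\le\tau$ and $0\le\tau\in H^{-1}(\Omega)$. Test (1.1) with $\varphi\min\{u^+/\varepsilon,1\}$, where $0\le\varphi\in C_0^\infty(\Omega)$. Dropping the nonnegative terms and letting $\varepsilon\to0$, we get $-\Delta u^+\le\tau$. Take first $g=\tau=\sigma$, and then $g=1-\sigma$, $\tau=1$. □

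The constraint is handled by the usual device of restoring the volume through a diffeomorphism.

**Lemma 1.3.** *Let $w$ be a relaxed solution, let $A=\{w>0\}$, and let $x_0\in\Omega$ satisfy $|A\cap B(x_0,r)|>0$ for every $r>0$. There exist $C,r_0>0$ such that*

$$I(w)\le I(w')+C|A'\setminus A|$$

*whenever $w'\in\mathcal K$ and $A'=\{w'>0\}$ satisfies $A\subseteq A'\subseteq A\cup B(x_0,r_0)$.*

*Proof.* If $A$ has full measure in the component of $\Omega$ containing $x_0$, then $w'$ is admissible in (1.2). Otherwise $1_A$ is not constant on this component, so there is $X\in C_0^\infty(\Omega;\mathbf R^n)$ with $\int_A\operatorname{div}X\,dx=-2$. Put $t=|A'\setminus A|$ and $\Phi(x)=x+tX(x)$. For small $r_0$ this is a diffeomorphism of $\Omega$, and $|\Phi(A')|=|A|-t+O(t^2)\le M$.

Write $w'=w_{\mu'}$, let $\mu''$ be the image of $\mu'$ under $\Phi$, and let $w''=w_{\mu''}$. Since $w''\circ\Phi\in H^1_{\mu'}$ and $w'\circ\Phi^{-1}\in H^1_{\mu''}$, we have $A_{\mu''}=\Phi(A')$. The function $w''\circ\Phi$ solves the same problem as $w'$, with principal coefficients and right-hand side changed by $O(t)$ in $L^\infty$. Hence $\|w''\circ\Phi-w'\|_{H^1_0}\le Ct$, and so $\|w''-w'\|_{L^2}\le Ct$. As $j_s$ is bounded and $j(\cdot,0)$ is locally Lipschitz, we obtain $I(w)\le I(w'')\le I(w')+Ct$. □

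## 2. Existence

Let $\tilde j(x,s)=j(x,s)$ for $s>0$ and $\tilde j(x,s)=0$ for $s\le0$. For $0<s\le w_\Omega(x)$, $\tau\ge0$, and $1<\theta<2$ we define

$$\mathcal E(x,s,\tau)=\tilde j(x,s-\tau)-j(x,s)+\tau j_s(x,s),\qquad \mathcal D_\theta j(x,s)=\int_0^\infty\mathcal E(x,s,ts)\,\frac{\theta\,dt}{t^{1+\theta}}.$$

Taylor's formula gives

$$\mathcal E(x,s,\tau)\le\tfrac12j_2(x)\min\{\tau,s\}^2+\big[j_1(x)(\tau-s)-j(x,0)\big]1_{\{\tau\ge s\}}.\tag{2.1}$$

**Theorem 2.1.** *Suppose that there is $\theta\in(1,2)$ such that $\mathcal D_\theta j(x,s)<0$ for all $x\in\Omega$ and $0<s\le w_\Omega(x)$. Then every relaxed solution is classical, and (0.1) has a solution. The hypothesis is satisfied if (0.2) holds with $1/a+1/b\le1$.*

**Remark 2.2.** Up to a positive factor, $\mathcal D_\theta j$ is the Marchaud fractional derivative of order $\theta$ of $\tilde j(x,\cdot)$. The hypothesis therefore lies between monotonicity ($\theta=1$) and concavity ($\theta=2$). Unlike these two conditions, it takes into account the jump of $\tilde j$ at $s=0$.

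**Example 2.3.** Let $g\ge0$ be bounded and continuous, and let $\Lambda>8\|w_\Omega\|_\infty^2$. Then

$$\int_\Omega|w_A-g|^2dx+\Lambda|A|$$

attains its minimum among the open sets $A\subseteq\Omega$ with $|A|\le M$. Indeed $j=s^2-2gs+\Lambda$ satisfies (0.2) with $a=b=2$. The bound on $\Lambda$ does not depend on $g$, and the optimal set is nonempty as soon as $g$ is large enough on some ball.

The proof of Theorem 2.1 requires two lemmas. With a relaxed solution $w=w_\mu$ we associate the adjoint state $p=-R_\mu\big(j_s(\cdot,w)\big)$. By symmetry,

$$\int_\Omega j_s(x,w)\,R_\mu\sigma\,dx=-\int_\Omega p\,d\sigma\qquad\text{for }0\le\sigma\in H^{-1}(\Omega).\tag{2.2}$$

**Lemma 2.4.** *If $p>0$ q.e. in $A_\mu$, then $w$ is classical.*

*Proof.* Let $\nu=1+\Delta w\ge0$. For q.e. $x_0\in A_\mu$ there is $c>0$ such that the means of $w$ and $p$ on $\partial B(x_0,r)$ exceed $c$ for all small $r$. We show that $\nu$ vanishes near such a point, which we take as the origin. Fix $1<q<n/(n-1)$ and put

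$$m(r)=\int_{B_r}\Big(1-\frac{|y|^2}{r^2}\Big)d\nu(y),\qquad V(r)=|B_r\setminus A_\mu|.$$

Since $\nu$ has no atoms, $m(r)\to0$ as $r\to0$.

Let $v\in H_0^1(B_r)$ solve $-\Delta v=\nu$ in $B_r$, and extend it by zero. The Green function of $B_r$ is at most $C(r-|y|)|x-y|^{1-n}$. Thus

$$\int v\,dx=\frac{r^2m(r)}{2n},\qquad\|v\|_{L^q}\le Cr^{2-n+n/q}m(r).\tag{2.3}$$

Let $\sigma_r$ be the uniform probability measure on $\partial B_r$. The Poisson kernel with pole $y$, taken with respect to $\sigma_r$, is at least $2^{-n}(1-|y|^2/r^2)$. Hence $-\Delta v\le\nu-2^{-n}m(r)\sigma_r$ in $\Omega$. Setting $z=2^{-n}m(r)R_\mu\sigma_r$, we deduce from Lemma 1.2 that $w'=w+v+z\in\mathcal K$.

Moreover $A_\mu\subseteq\{w'>0\}\subseteq A_\mu\cup B_r$. As $z\le w_\Omega$ and $\|G\sigma_r\|_{L^q}\le C$, we have $\int z^2dx\le Cm(r)^q$. Lemma 1.3, (2.2), and (2.3) now give

$$0\le I(w')-I(w)+CV(r)\le-2^{-n}c\,m(r)+C\big(m(r)^q+r^2m(r)+V(r)\big).$$

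Consequently, for all small $r$,

$$m(r)\le CV(r).\tag{2.4}$$

On the other hand $w+v$ is superharmonic in $B_r$ and has the same trace as $w$. The bound on the Poisson kernel yields $v\ge2^{-n}c\,(r-\rho)/r$ a.e. on $B_\rho\setminus A_\mu$, for $\rho<r$. By (2.3) and (2.4),

$$\frac{r-\rho}{r}\,V(\rho)^{1/q}\le Cr^{2-n+n/q}\,V(r).$$

Let $r_i=r(1+2^{-i})/2$ and $Y_i=r^{-n}V(r_i)$. Then $Y_0\le|B_1|$ and $Y_{i+1}\le(Cr^22^i)^qY_i^q$. For small $r$, De Giorgi's iteration gives $Y_i\to0$. So $V(r/2)=0$, and $\nu(B_{r/2})=0$ by (2.4).

It follows that $w=0$ q.e. outside the open set $A=\Omega\setminus\operatorname{supp}\nu$. Since $-\Delta w=1$ in $A$, we have $w=w_A$. □

**Lemma 2.5.** *Let $w=w_\mu$ be a relaxed solution which is not classical. There is a compact set $K\subseteq\Omega$ of positive capacity such that $w|_K$ is continuous and positive, and*

$$\int_{A_\mu}\mathcal E(x,w,R_\mu\sigma)\,dx\ge0\tag{2.5}$$

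*for every nonnegative $\sigma\in H^{-1}(\Omega)$ supported in $K$.*

*Proof.* By Lemma 2.4 the set $\{w>0,\ p\le0\}$ has positive capacity. By quasi continuity and capacitability it contains a compact set $K$ of positive capacity such that $w|_K$ is continuous. By Lemma 1.2 the function $(w-R_\mu\sigma)^+$ is admissible in (1.2). Using (2.2), we get

$$0\le I\big((w-R_\mu\sigma)^+\big)-I(w)=\int_{A_\mu}\mathcal E(x,w,R_\mu\sigma)\,dx+\int_Kp\,d\sigma,$$

and the last term is nonpositive. □

*Proof of Theorem 2.1.* Suppose that a relaxed solution $w=w_\mu$ is not classical. Let $K$ be given by Lemma 2.5, let $\sigma$ be its capacitary measure in $\Omega$, and put $z=R_\mu\sigma$ and $s_1=\min_Kw$. Then $z\le G\sigma\le1$, and $z\not\equiv0$ because $\int z\,dx=\int w\,d\sigma>0$.

The function $u=z-w/s_1$ equals $R_\mu(\sigma-1/s_1)$, and $u^+=0$ q.e. on $K$. Testing (1.1) with $u^+$, we find $z\le w/s_1$. Therefore $|\mathcal E(x,w,tz)|\le C\min\{t,t^2\}$ on $A_\mu$. We apply (2.5) to $t\sigma$ and integrate against $\theta t^{-1-\theta}dt$. By Fubini's theorem and a change of variable,

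$$0\le\int_{A_\mu}\Big(\frac zw\Big)^\theta\,\mathcal D_\theta j(x,w)\,dx<0,$$

a contradiction.

Finally, integrating (2.1) we obtain

$$\mathcal D_\theta j(x,s)\le-j(x,0)+\frac{s\,j_1(x)}{\theta-1}+\frac{s^2j_2(x)}{2-\theta}.$$

If (0.2) holds with $1/a+1/b\le1$, the right-hand side is negative for $\theta=1+1/a$. □

## 3. Level Sets of Superharmonic Functions

In this section $N\ge3$ and $\theta_N=N/(N-2)$. The Newtonian potential of a measure $\sigma$ on $\mathbf R^N$ is $c_N^{-1}|x|^{2-N}*\sigma$, where $c_N=N(N-2)|B_1|$.

**Theorem 3.1.** *Let $U$ be a nonnegative superharmonic function on $\mathbf R^N$ and let $0<t<1$. Then*

$$|\{U>t\}|\ge t^{-\theta_N}|\{U\ge1\}|.\tag{3.1}$$

*If $g$ is a positive superharmonic function on $\mathbf R^N$ and $\theta<\theta_N$, then*

$$\int_{\{U>t\}}g^{\theta_N-\theta}dx\ge t^{-\theta}\int_{\{U\ge1\}}g^{\theta_N-\theta}dx.\tag{3.2}$$

**Remark 3.2.** Equality holds in (3.1) for $U=|x|^{2-N}$. If $U$ is the capacitary potential of a compact set $E$, the limit $t\to0$ is the classical isocapacitary inequality. Integration in $t$ gives, for $N\ge5$,

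$$\int_{\mathbf R^N}U^2dx\ge\frac{2(N-2)}{N-4}\,|E|,$$

with equality for balls. This explains the constant $(n-2)/(n-4)$ in (0.3). For plane continua the analogue of (3.1) follows from Gronwall's area theorem. Other quantities which are monotone along the level sets of capacitary potentials are studied in [1].

The next lemma is modelled on Ros's proof [10] of the Heintze–Karcher inequality. It uses the theorem of Stein and Weiss [11] that $|\nabla\Phi|^{(N-2)/(N-1)}$ is subharmonic whenever $\Phi$ is harmonic.

**Lemma 3.3.** *Let $D\subseteq\mathbf R^N$ be a smooth bounded open set such that $X=\mathbf R^N\setminus\overline D$ is connected. Let $u$ be harmonic in $X$, equal to $1$ on $\partial D$, and vanishing at infinity. Then*

$$\int_{\partial D}\frac{d\mathcal H^{N-1}}{|\nabla u|}\ge\theta_N|D|.$$

*Proof.* Let $\Phi$ be the Newtonian potential of $1_D$. It belongs to $C^1(\mathbf R^N)$ and is smooth in $X$ up to the boundary. We have $\int_{\mathbf R^N}|\nabla^2\Phi|^2=\int_{\mathbf R^N}|\Delta\Phi|^2=|D|$, and $|\nabla^2\Phi|^2\ge1/N$ in $D$.

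Put $H=|\nabla\Phi|^2$, and let $\partial_\perp$ be the derivative along the outer normal to $D$, computed from $X$. Since $\Delta H=2|\nabla^2\Phi|^2$ in $X$,

$$-\int_{\partial D}\partial_\perp H=2\int_X|\nabla^2\Phi|^2dx\le\frac{2(N-1)}N|D|.\tag{3.3}$$

Let $\gamma=(N-2)/(2N-2)$, so that $H^\gamma$ is subharmonic in $X$. Let $\psi$ be harmonic in $X$, equal to $H$ on $\partial D$, and vanishing at infinity. The function $\psi^\gamma u^{1-\gamma}$ is superharmonic, being a concave function of harmonic functions. By the maximum principle $H\le\psi u^{1/\gamma-1}$ in $X$, with equality on $\partial D$. Hence

$$-\partial_\perp H\ge-\partial_\perp\psi+\Big(\frac1\gamma-1\Big)H|\nabla u|\qquad\text{on }\partial D.$$

Green's identity for $\psi$ and $u$ gives $-\int_{\partial D}\partial_\perp\psi=\int_{\partial D}H|\nabla u|$. Together with (3.3), this implies

$$\int_{\partial D}H|\nabla u|\le-\gamma\int_{\partial D}\partial_\perp H\le\frac{N-2}N|D|.$$

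The conclusion follows from

$$|D|^2=\Big(\int_{\partial D}\partial_\perp\Phi\Big)^2\le\int_{\partial D}H|\nabla u|\ \int_{\partial D}\frac1{|\nabla u|}.\qquad\square$$

*Proof of Theorem 3.1.* Let $D$ be a smooth bounded open set, let $u$ be the capacitary potential of $\overline D$, and let $V(t)=|\{u>t\}|$. For a.e. $\tau\in(0,1)$ the set $\{u>\tau\}$ is smooth, by Sard's theorem. Its exterior is connected, by the minimum principle, and its potential there is $u/\tau$. By Lemma 3.3 and the coarea formula,

$$V(t)\ge Y(t):=|D|+\theta_N\int_t^1\frac{V(\tau)}\tau\,d\tau.$$

Thus $t^{\theta_N}Y(t)$ is nonincreasing, and $V(t)\ge t^{-\theta_N}|D|$.

If $\overline D$ is contained in the open set $\{U>1-\varepsilon\}$, then $U\ge(1-\varepsilon)u$. Exhausting this open set and letting $\varepsilon\to0$, we obtain (3.1).

For $\ell>0$ we apply (3.1) to $\min\{U,g/\ell\}$ and find

$$|\{U>t,\ g>t\ell\}|\ge t^{-\theta_N}|\{U\ge1,\ g\ge\ell\}|.$$

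Integration against $\ell^{\theta_N-\theta-1}d\ell$ gives (3.2). □

We also need an elementary estimate, which is a variant of the moment inequalities of Clark and Laugesen [7].

**Lemma 3.4.** *Let $1<\theta<\theta_N$, $\alpha=(N-2)(\theta-1)$, and $0<\eta<1$. Let $U$ be the Newtonian potential of a finite measure $\sigma\ge0$, with $U(0)\le1+\eta$. Then for every $L>0$*

$$\int_{\{U\ge1-\eta\}\cap B_L}\Delta|x|^\alpha\,dx\le\frac{(\theta-1)(1+\eta)^{\theta-1}}{(1-\eta)^\theta}\int\min\{|x|,L\}^\alpha d\sigma.$$

*Proof.* Sweeping the mass outside $\overline B_L$ onto $\partial B_L$ does not change $U$ in $B_L$ and does not increase the right-hand side. So we may assume that $\sigma$ is supported in $\overline B_L$.

Put $m=\sigma(\mathbf R^N)/c_N$ and $r^{N-2}=m/(1-\eta)$. As $U\sim m|x|^{2-N}$ at infinity, (3.1) for $U/(1-\eta)$, with $t\to0$, gives $|\{U\ge1-\eta\}|\le|B_r|$. Since $0<\alpha<2$, the function $\Delta|x|^\alpha$ is positive and radially decreasing. The left-hand side is therefore at most

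$$\int_{B_r}\Delta|x|^\alpha dx=c_N(\theta-1)(1-\eta)^{-\theta}m^\theta.$$

By Hölder's inequality $c_Nm^\theta\le U(0)^{\theta-1}\int|x|^\alpha d\sigma$. □

## 4. Nonexistence

The following theorem contains the lower bounds in (0.3).

**Theorem 4.1.** *Let $a,b>0$ satisfy*

$$\frac1a+\frac1b>1,\qquad(n-4)\,b<n-2.$$

*Let $\Omega$ be any nonempty bounded open set if $n\ge3$, and a square if $n=2$. Let $M=|\Omega|$. Then there is an integrand*

$$j(x,s)=\Lambda(x)+\ell(x)s+\kappa(x)s^2,$$

*with bounded coefficients of class $C^\infty(\Omega)$ and $\kappa\ge0$, which satisfies (0.2) and for which (0.1) has no solution. The relaxed solution is unique, and the corresponding measure has a nonzero density in $C^\infty_0(\Omega)$.*

We first construct the coefficients in the whole space.

**Lemma 4.2.** *Let $N\ge3$, $1/a+1/b>1$, and $(N-4)b<N-2$. There exist $\eta\in(0,1)$ and nonnegative radial functions $P,Q,W\in C^\infty(\mathbf R^N)$ with the following properties:*

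*(i) $P=0$ near the origin, $P+Q>0$ everywhere, $P$ is constant and $Q=0$ outside $B_1$, and $W=0$ outside $B_5$;*

*(ii) $W>a(\Delta P)^++2bQ$ on $\overline B_4$;*

*(iii) if $U$ is the Newtonian potential of a finite measure $\sigma\ge0$ and $U(0)\le1+\eta$, then*

$$\int_{\{U\ge1\}}W\,dx\le\int P\,d\sigma+\int Q\,\big((U-\eta)^+\big)^2dx.\tag{4.1}$$

*Proof.* By the hypotheses there are $1<\theta_1<\theta_2<\min\{2,\theta_N\}$ with $b<1/(2-\theta_1)$ and $a<1/(\theta_2-1)$. We fix $\varepsilon,\eta>0$ so small that

$$c_1:=\int_\eta^12(t-\eta)t^{-\theta_1}dt>2b+\varepsilon,\qquad c_2:=\frac{(1-\eta)^{\theta_2+1}}{(\theta_2-1)(1+\eta)^{\theta_2-1}}>a+\varepsilon.$$

Put $\alpha=(N-2)(\theta_2-1)$, $\beta=N-(N-2)\theta_1$, and $\rho=\Delta|x|^\alpha$. Notice that $\beta>2-\alpha>0$.

Let $\chi\in C_0^\infty(B_1)$ be radial, with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. For $L$ with $(1-\eta)L^\alpha>1$, let $\psi$ be smooth and concave, with $\psi(t)=t$ for $t\le(1-\eta)L^\alpha$ and $\psi$ constant for $t\ge L^\alpha$. For $0<\delta<1$ we define

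$$Q_0=(\delta^2+|x|^2)^{-\beta/2},\qquad Q=\chi(x/L)\,Q_0,\qquad P=\big(1-\chi(x/\delta)\big)\,\psi(|x|^\alpha).$$

Outside $B_\delta$ we have $\Delta P\le\rho1_{B_L}$ and $P\ge(1-\eta)\min\{|x|,L\}^\alpha$. In $B_1\setminus B_{\delta/2}$ we have $|\Delta P|\le C|x|^{\alpha-2}$ and $Q_0\ge c|x|^{-\beta}$, with constants independent of $\delta$ and $L$. Hence there are $r_0<1<r_1$, independent of $\delta$ and $L$, such that

$$a(\Delta P)^+\le\varepsilon Q_0\ \text{ in }B_{r_0},\qquad2bQ_0\le\varepsilon\rho\ \text{ outside }B_{r_1}.$$

We now fix $L\ge2r_1\eta^{-1/(N-2)}$, and $\delta<r_0/2$ with $2(2\delta/r_0)^{N-2}\le\eta$. Then

$$W_0:=a(\Delta P)^++2bQ\le(2b+\varepsilon)\,Q_01_{B_{r_1}}+(a+\varepsilon)\,\rho1_{B_L\setminus B_{r_0}}.\tag{4.2}$$

Let $U$ be as in (iii) and let $E=\{U\ge1\}$. We have $Q_0=g^{\theta_N-\theta_1}$, where $g=(\delta^2+|x|^2)^{(2-N)/2}$ is superharmonic. We apply (3.2) to $\min\{U,(r_1/|x|)^{N-2}\}$. For $t\ge\eta$ its superlevel sets lie in $B_{L/2}$, where $Q=Q_0$. Therefore

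$$\int Q\big((U-\eta)^+\big)^2dx\ge\int_\eta^12(t-\eta)\int_{\{U>t\}}Q\,dx\,dt\ge c_1\int_{E\cap B_{r_1}}Q_0\,dx.\tag{4.3}$$

Since $U(0)\le2$, we have $\sigma(B_\delta)\le2c_N\delta^{N-2}$. So the potential of $\sigma|_{B_\delta}$ is at most $\eta$ outside $B_{r_0}$. Lemma 3.4, applied to the remaining part of $\sigma$ with the radii $L$ and $5L$, gives

$$\int P\,d\sigma\ge c_2\int_{E\cap B_L\setminus B_{r_0}}\rho\,dx,\qquad\int P\,d\sigma\ge5^{-\alpha}c_2\int_{E\cap B_{5L}\setminus B_{r_0}}\rho\,dx.\tag{4.4}$$

Let $S$ be the right-hand side of (4.1). By (4.2)–(4.4) there are $\vartheta_0<1$ and $C_0$, independent of $\sigma$, such that $\int_EW_0\,dx\le\vartheta_0S$ and $|E\cap B_{5L}|\le C_0S$. We choose a smooth radial function $W$ with $W>W_0$ on $\overline B_{4L}$ and

$$0\le W\le W_0+(1-\vartheta_0)C_0^{-1}1_{B_{5L}}.$$

Then (iii) holds. It remains to replace $P,Q,W$ by $L^{-2}P(Lx)$, $Q(Lx)$, $W(Lx)$, a scaling which preserves (iii). □

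*Proof of Theorem 4.1.* If $n\ge3$, we assume that $0\in\Omega$ and put $N=n$, $\Pi=\mathbf R^n$, $e=1$. If $n=2$, we assume that $\Omega=(-1,1)\times(0,2)$ and put $N=4$, $\Pi=\{x_2>0\}$, $e(x)=x_2$. Let $G_0$ be the Green operator, and kernel, of $\Pi$. We take $\eta,P,Q,W$ from Lemma 4.2 and regard these radial functions as functions on $\Pi$. For $r>0$ we set

$$P_r=r^2P(x/r),\qquad Q_r=Q(x/r),\qquad W_r=W(x/r).$$

For $n=2$ we identify functions on $\Pi$ with functions of $(x_1,|x'|)$ on $\mathbf R\times\mathbf R^3$. The Lebesgue measure of $\mathbf R^4$ becomes $4\pi e^2dx$, and its Laplacian becomes $F\mapsto e^{-1}\Delta(eF)$. Moreover $G_0\nu/e$ is the Newtonian potential of the symmetric measure which projects onto $4\pi e\,\nu$. Thus in every dimension (4.1) gives

$$\int_{\{U\ge1\}}e^2W_r\,dx\le\int eP_r\,d\nu+\int e^2Q_r\big((U-\eta)^+\big)^2dx,\qquad U=\frac{G_0\nu}e,\tag{4.5}$$

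for every measure $\nu\ge0$ on $\Pi$ such that $\int e\,d\nu<\infty$ and $U\le1+\eta$ a.e. near the origin.

The function $\phi=w_\Omega/e$ is smooth and positive near the origin. For $n=2$ this holds up to the boundary, by boundary regularity and Hopf's lemma. Put $\phi_0=\phi(0)$. We fix $\vartheta\in(0,1)$ such that $\vartheta W$ still satisfies (ii). We then fix $d>0$ so small that $\Pi\cap B_{4d}\subseteq\Omega$ and

$$\vartheta\sup_{\Omega\cap B_{2d}}\frac{\phi_0}\phi<1.\tag{4.6}$$

For $x\in\Omega\cap B_d$ and $y\in\Omega$ we have

$$|G(x,y)-1_{B_{2d}}(y)G_0(x,y)|\le C\,e(x)\,w_\Omega(y).\tag{4.7}$$

Indeed $G_0-G$ is bounded and harmonic in each variable in $\Pi\cap B_{3d}$, and for $n=2$ it extends oddly in $x_2$ and $y_2$. This proves (4.7) for $|y|<2d$. For $|y|=2d$ we use $G\le G_0$, and for $|y|>2d$ the maximum principle.

From now on $r$ is small and the constants $C$ do not depend on $r$. Let $p=w_\Omega P_r\in H_0^1(\Omega)$. Then

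$$\Delta p=w_\Omega\big[(\Delta P)(x/r)+2\nabla\log\phi\cdot\nabla P_r\big]-P_r,$$

where $\Delta P$ is computed in $\mathbf R^N$. We choose a nonzero $\zeta\in C_0^\infty(\Omega)$, with $0\le\zeta\le r$, supported where $P_r=0$, and put $\bar w=w_\Omega-G\zeta$. Then $\bar w\in\mathcal K$ and $(1-r)w_\Omega\le\bar w\le w_\Omega$. The measure corresponding to $\bar w$ has density $\zeta/\bar w$.

Let $\chi_r$ be smooth, with values in $[0,1]$, and vanishing exactly on $\overline B_{3r}$. For $\varepsilon>0$ we define

$$\Lambda=\vartheta w_\Omega^2W_r+\varepsilon w_\Omega\chi_r,\qquad j(x,s)=\Lambda+s\,\Delta p+Q_r\,(s^2-2s\bar w).$$

In $\Omega\cap B_r$ we have $j_1\le w_\Omega[(\Delta P)^+(x/r)+Cr]$ and $j_2=2Q_r$. Outside $B_r$ we have $j_1=j_2=0<\Lambda$. By (ii), condition (0.2) holds for small $r$.

Let $w\in\mathcal K$, and put $\nu=1+\Delta w$, $v=w_\Omega-w=G\nu$, and $E=\{w=0\}$. Since $p\zeta=0$,

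$$I(w)-I(\bar w)=S-\int_E\Lambda\,dx,\qquad S:=\int_\Omega p\,d\nu+\int_\Omega Q_r(w-\bar w)^2dx.\tag{4.8}$$

We claim that, for suitable $r$ and $\varepsilon$, there is $\vartheta'<1$, independent of $w$, such that

$$\int_E\Lambda\,dx\le\vartheta'S.\tag{4.9}$$

Let $\nu_1=\nu|_{B_r}$ and $\nu_2=\nu-\nu_1$. As $G\nu_1\le w_\Omega$, the maximum principle gives

$$G\nu_1\le(1+Cr)\,\phi_0\,e\,\min\{1,(r/|x|)^{N-2}\}.$$

It follows that $\int w_\Omega d\nu_1=\int G\nu_1dx\le Cr^{N-2}$. It also follows that $G\nu_1\le w_\Omega/2$ on $\Omega\cap\partial B_{3r}$, and hence in $\Omega\setminus B_{3r}$. So $G\nu_2\ge w_\Omega/2$ on $E\setminus B_{3r}$. Since $P$ is a positive constant outside $B_1$, we get

$$\int_Ew_\Omega\chi_r\,dx\le2\int_\Omega w_\Omega\,d\nu_2\le Cr^{-2}S.\tag{4.10}$$

We next prove that

$$\int_Ew_\Omega^2W_r\,dx\le(1+Cr)\Big(\sup_{\Omega\cap B_{2d}}\frac{\phi_0}\phi\Big)S.\tag{4.11}$$

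We may assume that $S\le\int_\Omega w_\Omega^2W_r\,dx\le Cr^N$, since otherwise (4.11) is obvious. Then $\int w_\Omega d\nu\le Cr^{N-2}\le Cr$. Let $\nu_0=\nu|_{B_{2d}}$. By (4.7),

$$\Big|\frac{G_0\nu_0}{\phi_0e}-\frac v{w_\Omega}\Big|\le C_1r\qquad\text{in }\Omega\cap B_{5r}.$$

Hence the function $U=G_0\nu_0/\big((1-C_1r)\phi_0e\big)$ satisfies $U\ge1$ on $E\cap B_{5r}$ and $U\le v/w_\Omega+Cr$ in $\Omega\cap B_{5r}$. For small $r$ we thus have, in $\Omega\cap B_{5r}$,

$$U\le1+\eta,\qquad(U-\eta)^+\le\Big(\frac v{w_\Omega}-r\Big)^+\le\frac{|w-\bar w|}{w_\Omega}.$$

We apply (4.5) to $U$ and multiply by $\phi_0^2$. Since $\phi=\phi_0+O(r)$ in $\Omega\cap B_{5r}$, we obtain (4.11).

By (4.6), (4.10), and (4.11), inequality (4.9) holds if we choose first $r$ and then $\varepsilon$ small enough.

By (4.8) and (4.9), $\bar w$ is a relaxed solution, and $S=0$ for every relaxed solution $w$. Then $\nu=\zeta$ on each of the open sets $\{P_r>0\}$ and $\{Q_r>0\}$. These cover $\Omega$, so $w=\bar w$. Finally $\bar w$ is not classical, because it is positive in $\Omega$ and differs from $w_\Omega$. □

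## 5. High Dimensions

To complete the proof of (0.3) we show that $a^*$ is not optimal in the remaining cases.

**Theorem 5.1.** *Let $n\ge5$ and $0<a<(n-2)/2$. There is a finite $b=b(n,a)<a^*$ such that, if (0.2) holds, then every relaxed solution is classical.*

The gain comes from applying (2.5) to measures which concentrate at a point and whose rescaled potentials have uniformly high integrability.

**Lemma 5.2.** *Let $n\ge5$ and $k>2$, and let $w=w_\mu$ and $K$ be as in Lemma 2.5. There exist points $y_h\to x_0$ in $K$, radii $r_h\to0$, and nonnegative measures $\sigma_h\in H^{-1}(\Omega)$ of mass $r_h^{n-2}$, carried by $K\cap B(y_h,r_h)$, such that the functions*

$$\hat w_h(\xi)=w(y_h+r_h\xi),\qquad z_h(\xi)=(R_\mu\sigma_h)(y_h+r_h\xi)$$

*satisfy $\hat w_h\to w(x_0)$ in $L^1_{\rm loc}(\mathbf R^n)$ and, with $C=C(n,k)$,*

$$z_h\le C|\xi|^{2-n}\ \text{ for }|\xi|\ge2,\qquad\int_{\mathbf R^n}z_h^k\,d\xi\le C,\qquad\int_{B_2}z_h\,d\xi\ge\frac1{8n}.\tag{5.1}$$

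*Proof.* Let $\sigma$ be the capacitary measure of $K$, let $x_0\in\operatorname{supp}\sigma$, and let $\sigma^h=\sigma|_{B(x_0,1/h)}$. Put $d=n-2-1/k$. As $G\sigma\le1$, the ratio $r^{2-n}\sigma(B(y,r))$ is bounded. Hence the supremum of $r^{-d}\sigma^h(B(y,r))$ over $y\in\operatorname{supp}\sigma^h$ and $r>0$ is finite and positive. We choose $y_h$ and $r_h\le3/h$ attaining at least half of it. Let $\sigma_h$ be the multiple of $\sigma^h|_{B(y_h,r_h)}$ with mass $r_h^{n-2}$.

Then $z_h$ is bounded by the Newtonian potential of a probability measure $\hat\sigma_h$ on $B_1$ such that $\hat\sigma_h(B(\xi,\rho))\le2^{d+1}\rho^d$ for all $\xi$ and $\rho$. This gives the first estimate. The potential is a multiple of $\int_0^\infty\hat\sigma_h(B(\xi,\rho))\rho^{1-n}d\rho$, so Minkowski's inequality yields

$$\|z_h\|_{L^k}\le C\int_0^\infty\min\{\rho^d,1\}^{1-1/k}\rho^{n/k+1-n}d\rho<\infty.$$

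Put $s=w(x_0)>0$. By subharmonicity the mean of $\hat w_h$ on $B_L$ is at least $w(y_h)-CL^2r_h^2$, which tends to $s$. Since $w$ is upper semicontinuous, $\hat w_h\to s$ in $L^1_{\rm loc}$.

For large $h$ we have $w\le3s/2$ on $B=B(y_h,2r_h)$ and $w\ge3s/4$ on $K\cap B$. Put

$$\psi=\frac{s|x-y_h|^2}{2r_h^2},\qquad c=1+\frac{ns}{r_h^2},\qquad u=R_\mu1_B,\qquad\varphi=(w-\psi-cu)^+1_B.$$

Then $\varphi$ vanishes near $\partial B$ and belongs to $H^1_\mu$. The equations of $w$ and $u$ give $\int|\nabla\varphi|^2dx+\int(w-cu)\varphi\,d\mu=0$, whence $\varphi=0$. Thus $u\ge s/(4c)\ge r_h^2/(8n)$ q.e. on $K\cap B(y_h,r_h)$, for large $h$. The last estimate follows from $\int_BR_\mu\sigma_h\,dx=\int u\,d\sigma_h$. □

*Proof of Theorem 5.1.* Put $\theta_0=1+1/a$, so that $\theta_0>n/(n-2)$. The parameters $\theta>\theta_0$, $k>\max\{\theta,2\}$, $t_0\in(0,1)$, and $b$ will be chosen depending only on $n$ and $a$. Suppose that (0.2) holds and that a relaxed solution $w$ is not classical. We use the notation of Lemma 5.2, with $s=w(x_0)$.

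For $\omega>0$ and $z\ge0$ we set

$$F_1(x,\omega,z)=\int_{t_0}^\infty\big[j_1(x)(tsz-\omega)-j(x,0)\big]1_{\{tsz\ge\omega\}}\frac{\theta\,dt}{t^{1+\theta}},$$

$$F_2(x,\omega,z)=\frac{j_2(x)}2\int_{t_0}^\infty\min\{tsz,\omega\}^2\frac{\theta\,dt}{t^{1+\theta}},$$

and $F=F_1+F_2$. By (2.1) and by (2.5) applied to $ts\sigma_h$,

$$\int_{\{\hat w_h>0\}}F(y_h+r_h\xi,\hat w_h,z_h)\,d\xi\ge0.\tag{5.2}$$

We now freeze the first two arguments. The function $F$ is continuous and, for $\omega\le\|w_\Omega\|_\infty$, bounded in modulus by $C(1+z)$. By Lemma 5.2, the part of (5.2) over a fixed ball $B_L$ differs from $\int_{B_L}F(x_0,s,z_h)\,d\xi$ by $o(1)$ as $h\to\infty$.

On $\partial B(y_h,Lr_h)$ we have $G\sigma_h\le CL^{2-n}$ and, for large $h$, $w_\Omega\ge s/2$. For large $L$ the maximum principle then gives $\theta t_0sR_\mu\sigma_h\le w_\Omega$ outside this ball. If $z>0$ and $t_1=\max\{t_0,\omega/(sz)\}$, then

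$$F_1=t_1^{-\theta}\Big[j_1(x)\Big(\frac{\theta t_1sz}{\theta-1}-\omega\Big)-j(x,0)\Big]\le t_1^{-\theta}\big[a\,j_1(x)\max\{\omega,\theta t_0sz\}-j(x,0)\big].$$

By (0.2), the contribution of $F_1$ to (5.2) is therefore nonpositive outside $B_L$.

Fix $\gamma$ with $n/(n-2)<\gamma<\min\{\theta,2\}$. Outside $B_L$, both the term $F_2$ in (5.2) and $|F(x_0,s,z_h)|$ are bounded by $Cz_h^\gamma\le C|\xi|^{(2-n)\gamma}$, which is integrable at infinity. Letting $h\to\infty$ and then $L\to\infty$, we obtain $\liminf_h\int_{\mathbf R^n}F(x_0,s,z_h)\,d\xi\ge0$. This implies

$$j(x_0,0)\,X_h\le s\,j_1(x_0)\,\frac{S_h}{\theta-1}+s^2j_2(x_0)\,Z_h+o(1),\tag{5.3}$$

where

$$S_h=\int z_h^\theta d\xi,\qquad X_h=\int\min\{z_h,1/t_0\}^\theta d\xi,\qquad Z_h=\frac12\int\!\!\int_{t_0}^\infty\min\{tz_h,1\}^2\frac{\theta\,dt}{t^{1+\theta}}\,d\xi.$$

By (5.1) and Hölder's inequality there are $c,C>0$, depending only on $n,a,k$, such that

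$$c\le S_h\le C,\qquad c\le\int\min\{z_h,1\}^2d\xi\le\int z_h^2d\xi\le C,\qquad X_h\ge(1-Ct_0^{k-\theta})S_h.$$

It is enough to choose the parameters, with $b<a^*$, so that

$$\frac{S_h}{\theta-1}\le aX_h,\qquad Z_h\le bX_h.\tag{5.4}$$

Indeed (5.3) then contradicts (0.2) at $x_0$, since $s\le w_\Omega(x_0)$.

If $a>1$, then $\theta_0<2$. We take $k=4$ and $\theta=\theta_0+t_0<2$. Then $X_h\ge(1-Ct_0^2)S_h$, and the first inequality in (5.4) holds for small $t_0$. If the integral defining $Z_h$ is extended to all $t>0$, it equals $S_h/(2-\theta)$. Since $\min\{tz,1\}\ge t\min\{z,1\}$ for $t\le1$, we get

$$Z_h\le\Big(\frac1{2-\theta}-c\,t_0^{2-\theta}\Big)S_h\le\big(a^*+Ct_0-c\,t_0^{2-\theta_0}\big)S_h.$$

As $2-\theta_0<1$, a small $t_0$ gives the second inequality with some $b<a^*$.

If $a\le1$, we take $\theta=\theta_0+1$ and $k=\theta+1$. The first inequality in (5.4) again holds for small $t_0$. Since $\theta>2$, we have $Z_h\le C(t_0)\int z_h^2d\xi$, and the second one holds with a finite $b$. □
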